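\documentclass[aps,pra,onecolumn,10pt,notitlepage]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\mc}{\mathcal}
\newcommand{\ms}{\mathsf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loc}{\mathrm{loc}}

\begin{document}

\title{Exact Pauli models for twirled stabilizer circuits\\ with weak, local, gate-dependent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pauli noise models are justified by twirling, under the assumption that the error on a random Pauli gate does not depend on which gate was drawn.
We remove this assumption for stabilizer circuits of any size.
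We first show that when such a circuit is run in a uniformly random Pauli frame, bounded-degree local noise of amplitude $\theta$ below a constant is \emph{exactly} equivalent to local stochastic Pauli noise of rate $O(\theta^2)$ at the same locations.
The noise may be coherent, may couple to a bath with unlimited memory, and may depend arbitrarily on nearby random gates.
Fault-tolerance guarantees for such circuits under local stochastic Pauli noise therefore carry over with the decoder unchanged.
Next we consider a repeated Clifford cycle with weak, local, Markovian, time-stationary noise and weak local preparation and measurement errors.
We prove that its benchmarking signals are single exponentials, up to corrections that vanish exponentially with the sequence length, even with gate-dependent noise of constant strength per qubit.
Finally, given the interaction graph on the $n$ qubits and a bound $r$ on the local infidelity, we estimate the generator of these decays to precision $\epsilon r$ per qubit from $O(\epsilon^{-2}\log n)$ measurements whenever $\epsilon\ge r^{O(1)}$.
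Non-Clifford gates are not covered.
\end{abstract}

\maketitle

\section{Introduction}

Flammia and Wallman showed that Pauli channels can be estimated to relative precision in spite of state preparation and measurement (SPAM) errors~\cite{FW}.
Such an estimate is valuable because of a three-step argument.
Random Pauli gates convert the noise of a device into Pauli noise~\cite{Knill,Kern,WE}, benchmarking measures that noise, and the theory of fault tolerance says what it will do to an encoded computation.
The first two steps assume that the noise on a random Pauli gate is independent of the gate.
Hardware violates this routinely: a $Z$ gate is often a change of phase reference, whereas an $X$ gate is a pulse that also disturbs its neighbors.

Gate dependence matters at leading order, as is known from randomized benchmarking~\cite{Proctor}.
Apply random Paulis to one qubit, and let $\chi_t=\pm1$ record whether the accumulated Pauli after step $t$ commutes with $Z$.
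Suppose that the error $e^{i\theta Z}$ follows the gates $X$ and $Y$ only.
Step $t$ then contributes the angle $\theta(\chi_t-\chi_{t-1})/2$, the sum telescopes, and nothing decays.
If the same error follows $I$ and $Z$ instead, the angle is $\theta(\chi_t+\chi_{t-1})/2$, and the qubit dephases with probability $\sin^2\theta$ per step.
The two devices have the same average error channel, whose twirl predicts $\frac12\sin^2\theta$ for both.

The standard rigorous treatments of gate dependence require the error of an entire layer, or an entire circuit, to be small.
A large device with a fixed error rate per qubit meets neither condition.
For such a device, is the twirled noise local Pauli noise at all, and does benchmarking measure it?
Robustness to gate dependence was posed as an open problem in Ref.~\cite{FW}.
We answer both questions for weak local noise, with constants independent of the size of the device.

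\subsection{Summary of Results}

The statements here are informal, and the assumptions are made precise in Definitions~\ref{def:local} and~\ref{def:cycle}.
A stabilizer circuit consists of Clifford gates, resets and measurements.
Noise is local, with amplitude $\theta$ and degree $D$, if it is made of perturbations of norm at most $\theta$, each of which acts on a few qubits, depends on a few of the random gates, and overlaps at most $D$ perturbations.
All of them may act on one common bath.

\begin{result}[Informal statement of Theorem~\ref{thm:main}]
Run a stabilizer circuit of any width and depth in a uniformly random Pauli frame, with any quantum inputs and outputs held in that frame.
If the noise is local and $\theta\le1/(70D^2)$, the averaged circuit equals the ideal circuit with random Pauli faults at the noise locations.
Any $j$ given locations are all faulty with probability at most $p^j$, where
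\begin{align*}
p=(70D\theta)^2 .
\end{align*}
\end{result}

There is no error term, and the probabilities are nonnegative.
The exponent $2$ is optimal.
For Markovian noise of bounded range, the rate $p$ is linear in the worst local \emph{infidelity}.
Thus twirling closes the quadratic gap between infidelity and the error rate relevant to fault tolerance~\cite{Sanders,Kueng} even when the twirling gates are as badly behaved as all the others.
Corollary~\ref{cor:ft} transfers fault-tolerance guarantees from local stochastic Pauli noise to this model without reference to the code or the decoder.

The other two results concern the experiment of Ref.~\cite{FW} and its interleaved version~\cite{Erhard}.

\begin{result}[Informal statement of Theorem~\ref{thm:decay}]
Consider a cycle of boundedly many Clifford layers whose product is the identity.
Let its noise be Markovian, time-stationary, gate dependent, and local on a bounded-degree graph, with local infidelity at most $r$.
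Let the SPAM errors be local.
If $r$ and the SPAM strength are below constants independent of $n$, then the signal of a Pauli $b$ of weight $|b|$ after $m$ cycles is
\begin{align*}
A_b\,f_b^m\,\exp\bigl(O(|b|\,r^{m/4})\bigr),
\end{align*}
where $f_b$ does not depend on the SPAM errors.
\end{result}

\begin{result}[Informal statement of Theorem~\ref{thm:learn}]
Under the same assumptions, suppose that the graph and $r$ are known and that $\epsilon\ge r^{O(1)}$.
Then $O(\epsilon^{-2}\log n)$ measurements determine, with high probability, the generator with eigenvalues $\log f_b$ so that the errors in all rates touching any one qubit sum to at most $\epsilon r$.
\end{result}

Theorem~\ref{thm:learn} also covers smaller $\epsilon$, at a cost that is at worst quasi-polynomial in $1/\epsilon$.
The generator describes the Pauli channel of Result 1 at every depth, up to a boundary term of size $O(r)$ per qubit.

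\subsection{Proof techniques}

The usual twirling argument averages one layer at a time.
It fails here because each gate is the difference of two consecutive frames, so the errors of neighboring layers share their randomness.
We instead Fourier transform the \emph{amplitude} of the whole noisy circuit with respect to all the frames.
Each Fourier mode is labeled by a Pauli fault in spacetime.
Dependence on a gate shifts this label, but only by a pair of Paulis that cancel in the ideal circuit.
Each mode is therefore exactly the ideal circuit with one definite fault, and Parseval's identity supplies the probabilities.
To obtain the rate $O(\theta^2)$, we explain each label by as few noise locations as possible, and compare this explanation with the paths that contribute to its amplitude.

Several ingredients are borrowed.
Reading purified randomness in the Fourier basis is the idea behind Zhandry's compressed oracle~\cite{Zhandry}.
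The canceling pairs are gauge operators of the spacetime code of Bacon \emph{et al.}~\cite{Bacon}.
Our norm condition on the noise is that of Aliferis, Gottesman and Preskill~\cite{AGP}, and our exchange argument adapts one used for minimum-weight decoding~\cite{KP,Gottesman}.
Results 2 and 3 use a standard polymer expansion~\cite{KoteckyPreiss,Dobrushin}.
It applies because averaging over a gate on which no active error depends cuts the corresponding wire.

\subsection{Comparison with Prior Work}

Wallman and Emerson~\cite{WE} obtain exact Pauli noise when the twirling gates have gate-independent errors.
They bound the effect of gate dependence by a sum of diamond distances over the circuit, which for our noise is of order $nT\theta$ at depth $T$.
Later work examines twirling for noise with memory~\cite{Winick,Brillant} and within fault-tolerant gadgets~\cite{Beale}.
Chang, Su and Puri~\cite{Chang} find an exact Pauli description of a class of coherent errors in teleportation-based circuits.
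We know of no earlier exact, nonnegative and local Pauli model for general gate-dependent noise.

Thresholds for non-stochastic noise are known for concatenated codes~\cite{TB,AGP}, and more recently for topological and low-density parity-check codes~\cite{CFG,Han,Tamiya,SingleShot}.
Those theorems need no randomization, and each analyzes a class of codes or decoders.
Result 1 needs randomization, but it identifies the noise itself, so it applies to every stabilizer circuit and every figure of merit.

Benchmarking decays under gate-dependent noise were explained in Refs.~\cite{Proctor,Wallman,Merkel,Helsen}, and their perturbative interpretation is developed in Ref.~\cite{Polloreno}.
The general guarantee of Ref.~\cite{Helsen} assumes an average diamond distance of at most $1/9$ on the full register.
Our smallness assumption is per qubit.

Guarantees for learning local Pauli noise~\cite{FW,Berg,Rouze,Chen} take the twirling gates to be ideal or to have gate-independent noise.
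They also assume a form for the Pauli channel, such as a Markov field or a sparse generator.
We derive a quasi-local generator from the locality of the physical noise.
Our SPAM assumption and error norm differ from those of Ref.~\cite{FW}, so Result 3 does not formally contain the bounds proved there.

\section{Mathematical Preliminaries}

We label $n$-qubit Paulis modulo phase by $\ms P^n=\mathbb F_2^{2n}$, so that $P_aP_b=(-1)^{\langle a,b\rangle}P_bP_a$.
For a Clifford unitary $U$, the label of $UP_aU^\dagger$ is written $Ua$.
This linear map preserves $\langle\cdot,\cdot\rangle$.
Calligraphic letters denote superoperators, as in $\mc P_a(\rho)=P_a\rho P_a$, and $|b)$ is $P_b$ normalized in the Hilbert--Schmidt norm.
The \emph{infidelity} of a channel is the total probability of the nonidentity Paulis in its Pauli twirl.
In products over time, later steps stand on the left.

For a set $\Gamma$ of vertices in a graph, $\bar\Gamma$ consists of $\Gamma$ and its neighbors.
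We will use the following standard count.

\begin{lemma}\label{lem:count}
Suppose that every vertex has at most $D-1$ neighbors.
For a finite vertex set $S$, let $\ms K_S$ be the family of finite sets $\Gamma\supseteq S$ all of whose connected components meet $S$.
Then
\begin{align*}
\sum_{\Gamma\in\ms K_S}(eD)^{-|\Gamma|}\le D^{-|S|}.
\end{align*}
In particular, a vertex lies in at most $(eD)^j$ connected sets of size $j$.
\end{lemma}

\begin{proof}
Mark the vertices of $S$, and mark each other vertex independently with probability $1/D$.
The marked components meeting $S$ have union $\Gamma$ with probability
$D^{|S|-|\Gamma|}(1-1/D)^{|\bar\Gamma\setminus\Gamma|}\ge D^{|S|}(eD)^{-|\Gamma|}$,
since $(1-1/D)^{D-1}\ge1/e$.
These events are disjoint.
\end{proof}

\subsection{Stabilizer circuits and random frames}

A \emph{stabilizer circuit} has $n$ working qubits and $T$ steps.
Step $t$ introduces a set $\ms A_t$ of ancillas in the state $|0\rangle$.
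It then applies a layer $U_t$ of disjoint one- and two-qubit Clifford gates to the working qubits and $\ms A_t$.
These ancillas are not used again, and they are eventually measured in the $Z$ basis or discarded.
A measurement is thus a CNOT onto an ancilla, and a reset is a swap with one.

A \emph{site} is a pair $(i,t)$ of a qubit and a step in which it takes part, with $t=0$ denoting the input.
A \emph{fault} $x=(x_0,\ldots,x_T)$ assigns a Pauli to each site.
A $Z$ on a fresh ancilla does nothing, so we always drop such components.
Faults then form a group $\ms F$ under addition.
The ideal circuit with fault $x$ is the isometry
\begin{align}
K_x=\Bigl(\prod_{t=1}^T U_tP_{x_t}\Bigr)P_{x_0}|0\rangle_{\ms A},
\end{align}
whose output includes all the ancillas.

We use the following form of Pauli frame randomization, with the convention $U_0=I$.

\medskip
\noindent\textbf{RunFrame}$(U_1,\ldots,U_T)$
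\begin{enumerate}
\item Draw $s_0,\ldots,s_T\in\ms P^n$ and $a_t\in\{I,Z\}^{\ms A_t}$ uniformly and independently. Set $\sigma_0=s_0$ and $\sigma_t=(s_t,a_t)$.
\item Receive the input $\rho$ in the frame $s_0$, that is, as $\mc P_{s_0}(\rho)$.
\item For $t=1,\ldots,T$, apply the Pauli layer
\begin{align}\label{eq:gate}
g_t=s_t+(\text{working part of }U_{t-1}\sigma_{t-1}),
\end{align}
and then apply $U_t$.
\item Interpret the output in the frame given by the ancilla parts of all the $U_t\sigma_t$ and the working part of $U_T\sigma_T$.
\end{enumerate}

The hardware is told the gates $g=(g_1,\ldots,g_T)$, which are independent and uniform.
The frames $\omega=(\sigma_0,\ldots,\sigma_T)$ stay in the classical controller, and no gate is applied for $a_t$.
On measurement outcomes, step 4 is a classical bit flip.
A circuit with no quantum input starts by swapping ancillas with dummy qubits that the noise does not touch.
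Step 2 is then vacuous, and no ideal operation is assumed anywhere.

The pairing $\langle x,\omega\rangle=\sum_{t=0}^T\langle x_t,\sigma_t\rangle$ identifies $\ms F$ with the characters of the group of frames.

\subsection{Model assumptions}

The noise in step $t$ is an isometry $N_t(g)$ on the working qubits, $\ms A_t$ and a bath, which it may enlarge.
The bath starts in a pure state and is never reset.
We place $N_t(g)$ between $P_{g_t}$ and $U_t$.
Errors elsewhere in the step can be conjugated to this position, which at most extends them over the gates they touch and makes them depend on those gates.
This includes errors in preparation and readout.
Expanding in Paulis, the noisy circuit is the isometry
\begin{align}\label{eq:W}
W(g)=\sum_{x:\,x_0=0}\Bigl(\prod_{t=1}^TU_tP_{x_t}P_{g_t}\Bigr)|0\rangle_{\ms A}\otimes|v_x(g)\rangle
\end{align}
for some bath vectors $v_x(g)$.
Let $\tilde{\mc C}$ be the channel implemented by \textbf{RunFrame} after undoing the output frame, tracing out the bath and averaging over $\omega$.

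\begin{definition}[Local noise]\label{def:local}
Let $\ms L$ be a finite set of \emph{locations}.
A location $\ell$ acts on a set $Q_\ell$ of sites and reads the gates $g_{t,i}$ at a set $R_\ell$ of working sites with $t\ge1$.
Its \emph{footprint} consists of $Q_\ell$, $R_\ell$, and every site $(j,t-1)$ for which some $(i,t)\in R_\ell$ has $i=j$ or has $i$ and $j$ in one gate of $U_{t-1}$.
Locations are adjacent if their footprints meet.
For $F\subseteq\ms L$, write $Q_F$ and $R_F$ for the corresponding unions.

The noise is \emph{$(\theta,D)$-local} if each location is adjacent to at most $D-1$ others, and $v_x(g)=\sum_{F\subseteq\ms L}v_{F,x}(g)$, where:
\begin{enumerate}
\item[(i)] $v_{F,x}(g)$ vanishes unless $x$ is supported in $Q_F$, and depends only on the gates in $R_F$;
\item[(ii)] if $W_F(g)$ denotes Eq.~\eqref{eq:W} with $v_{F,x}$ in place of $v_x$, then $\bigl\|\sum_{F\supseteq S}W_F(g)\bigr\|\le\theta^{|S|}$ for all $S\subseteq\ms L$ and all $g$.
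\end{enumerate}
\end{definition}

When the locations have bounded range and density on a lattice, $D$ is a constant.
The definition includes the usual physical models.

\begin{lemma}\label{lem:models}
Suppose that each $Q_\ell$ lies within one step, and that the operation assigned to $\ell$ below acts on $Q_\ell$ and depends only on the gates in $R_\ell$.
Conditions (i) and (ii) hold in each of these cases.
\begin{enumerate}
\item[(a)] Each $N_t$ is an ordered product of isometries $N_\ell(g)$ that also act on the bath, and $\|N_\ell(g)-I\otimes G_\ell\|\le\theta$ for bath isometries $G_\ell$ independent of $g$.
\item[(b)] Each $N_t$ is generated by $H_{\rm bath}(\tau)+\sum_\ell H_\ell(\tau;g)$, where $H_\ell$ also acts on the bath and $\int\|H_\ell(\tau;g)\|\,d\tau\le\theta$.
\item[(c)] Each location applies a channel $\Lambda_\ell(g)$ on at most $k$ qubits with infidelity at most $r$, and $\theta^2=2^{k+1}r$. In this case also $\|\Lambda_\ell(g)-\mc I\|_\diamond\le2\theta$.
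\end{enumerate}
\end{lemma}

\begin{proof}
In (a), let $W_F$ have $N_\ell-I\otimes G_\ell$ at the locations in $F$ and $I\otimes G_\ell$ elsewhere.
Summing over $F\supseteq S$ restores isometries outside $S$ and leaves $|S|$ factors of norm at most $\theta$.

In (b), let $W_F$ collect the terms of the Dyson series in which exactly the $H_\ell$ with $\ell\in F$ occur.
Multiply $H_\ell$ by a coupling $c_\ell$ for each $\ell\in S$.
The sum over $F\supseteq S$ is the integral over $[0,1]^S$ of the mixed derivative of $W$ in these couplings.
That derivative is a time-ordered integral with one insertion of each $H_\ell$ between unitary evolutions, so its norm is at most $\theta^{|S|}$.

In (c), dilate $\Lambda_\ell(g)$ into its own environment as $\sum_aP_a\otimes|u_a\rangle$.
Then $\sum_a\|u_a\|^2=1$ and $\|u_0\|^2\ge1-r$.
Rotate the environment so that $|u_0\rangle=\|u_0\|\,|0\rangle$.
The squared Frobenius distance from $I\otimes|0\rangle$ is at most $2^{k+1}(1-\|u_0\|)\le2^{k+1}r$.
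This gives (a), and also the bound on the diamond norm.
\end{proof}

\begin{definition}[Local stochastic Pauli noise]
\emph{Local stochastic Pauli noise of rate $p$} on $\ms L$ is a random pair $(M,x)$, where $M\subseteq\ms L$, the fault $x$ is supported in $Q_M$, and $\Pr(S\subseteq M)\le p^{|S|}$ for all $S\subseteq\ms L$.
It implements the channel $\rho\mapsto\E\,K_x\rho K_x^\dagger$.
\end{definition}

When the locations are the gates of the circuit, this is the standard circuit-level model~\cite{Gottesman}.

\section{The exact fault distribution}

We first describe what dependence on a gate looks like in the Fourier basis.
For $h=(h_1,\ldots,h_T)\in(\ms P^n)^T$, define the fault
\begin{align}
\partial h=\sum_{t=1}^T\bigl[(h_t\text{ at step }t)+(U_{t-1}^{-1}h_t\text{ at step }t-1)\bigr],
\end{align}
where $h_t$ is extended by the identity on ancillas.

\begin{lemma}\label{lem:trivial}
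We have $\sum_t\langle h_t,g_t\rangle=\langle\partial h,\omega\rangle$.
Moreover, $K_{x+\partial h}$ equals $K_x$ up to a phase for every $x$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:gate}, $\langle h_t,g_t\rangle=\langle h_t,\sigma_t\rangle+\langle U_{t-1}^{-1}h_t,\sigma_{t-1}\rangle$, which gives the first claim.
For the second, reorder the Paulis within each step so that the two belonging to $h_t$ stand on either side of $U_{t-1}$.
They then cancel up to a phase.
\end{proof}

Now push the frame through a term of Eq.~\eqref{eq:W}.
A fresh ancilla is fixed by $Z$, so the frame arriving at $P_{x_t}$ can be taken to be $\sigma_t$.
Passing $P_{x_t}$ produces the sign $(-1)^{\langle x_t,\sigma_t\rangle}$, and all other phases are independent of $x$.
Up to an overall phase, one run of \textbf{RunFrame} therefore applies the isometry
\begin{align}\label{eq:V}
V(\omega)=\sum_x(-1)^{\langle x,\omega\rangle}K_x\otimes|v_x(g(\omega))\rangle .
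\end{align}
For local noise, define $V_F$ in the same way from $v_{F,x}$.
It differs from $W_F(g(\omega))$ by input and output unitaries that do not depend on $F$.
Let
\begin{align}
\hat V(y)=\E_\omega(-1)^{\langle y,\omega\rangle}V(\omega)\qquad(y\in\ms F),
\end{align}
and define $\hat V_F$ likewise.
The modes available to a set $F$ of locations form the subgroup
\begin{align}
\ms H_F=\{x+\partial h:\ \supp x\subseteq Q_F,\ \supp h\subseteq R_F\}.
\end{align}
Note that $\ms H_{F\cup F'}=\ms H_F+\ms H_{F'}$, and that elements of $\ms H_F$ are supported in the footprints of $F$.

\begin{proposition}\label{prop:exact}
For arbitrary noise, $\hat V(y)=K_y\otimes|u_y\rangle$ for some bath vectors $u_y$.
The numbers $q(y)=\|u_y\|^2$ form a probability distribution, and
\begin{align*}
\tilde{\mc C}(\rho)=\sum_{y\in\ms F}q(y)\,K_y\rho K_y^\dagger .
\end{align*}
For local noise, $\hat V_F(y)=0$ unless $y\in\ms H_F$.
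\end{proposition}

\begin{proof}
Expand $v_x(g)=\sum_h(-1)^{\sum_t\langle h_t,g_t\rangle}\hat v_x(h)$.
By Eq.~\eqref{eq:V} and the first part of Lemma~\ref{lem:trivial},
\begin{align*}
\hat V(y)=\sum_{x,h:\ x+\partial h=y}K_x\otimes|\hat v_x(h)\rangle .
\end{align*}
By the second part, each $K_x$ in this sum is a multiple of $K_y$.
Parseval's identity gives $\E_\omega V(\omega)\rho V(\omega)^\dagger=\sum_y\hat V(y)\rho\hat V(y)^\dagger$.
Tracing out the bath gives the formula for $\tilde{\mc C}$, and taking the full trace gives $\sum_yq(y)=1$.
Finally, condition (i) implies that $\hat v_{F,x}(h)=0$ unless $\supp x\subseteq Q_F$ and $\supp h\subseteq R_F$.
\end{proof}

The existence of \emph{some} Pauli description is a weak statement, since the hidden frames on the input and the ancillas already twirl the circuit as a whole.
What matters is that this particular distribution inherits the locality of the noise.

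\begin{theorem}\label{thm:main}
Suppose that a stabilizer circuit is executed by \textbf{RunFrame} with $(\theta,D)$-local noise, and that $\theta\le1/(70D^2)$.
Then $\tilde{\mc C}$ is exactly the channel implemented by some local stochastic Pauli noise of rate $p=(70D\theta)^2$ on the same locations.
\end{theorem}

\begin{proof}
For each $y\in\ms H_{\ms L}$, fix a set $M(y)$ of minimum size with $y\in\ms H_{M(y)}$.
Write $y=x(y)+\partial h$ with $x(y)$ supported in $Q_{M(y)}$.
Draw $y$ from $q$, which is supported in $\ms H_{\ms L}$.
By Lemma~\ref{lem:trivial} and Proposition~\ref{prop:exact}, the pair $(M(y),x(y))$ implements $\tilde{\mc C}$.
It remains to bound $\Pr(S\subseteq M(y))$ for nonempty $S$.

We first write this probability as a squared norm.
Fix a unit input vector $\psi$, introduce a register with orthonormal basis $|y\rangle$, and set
\begin{align*}
\Psi_F=\sum_y|y\rangle\otimes\hat V_F(y)\psi .
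\end{align*}
Let $\Pi_M$ project the register onto those $y$ with $M(y)=M$.
Since $\|\hat V(y)\psi\|^2=q(y)$,
\begin{align}\label{eq:pairs}
\Pr(S\subseteq M(y))^{1/2}=\Bigl\|\sum_{M\supseteq S}\ \sum_{F}\Pi_M\Psi_F\Bigr\| .
\end{align}

Given a pair $(M,F)$ in this sum, let $\Gamma\in\ms K_S$ be the union of the components of $M\cup F$ that meet $S$.
Put $M_0=M\cap\Gamma$ and $F_0=F\cap\Gamma$, so that $S\subseteq M_0$ and $\Gamma=M_0\cup F_0$.
The pairs that produce a given $(M_0,F_0)$ are exactly those with $M\cap\bar\Gamma=M_0$ and $F\cap\bar\Gamma=F_0$.
These are separate conditions on $M$ and on $F$, so their total contribution factors as
\begin{align}\label{eq:block}
\Bigl(\sum_{M\cap\bar\Gamma=M_0}\Pi_M\Bigr)\Bigl(\sum_{F\cap\bar\Gamma=F_0}\Psi_F\Bigr).
\end{align}

The first factor is a projector.
For the second, inclusion and exclusion gives
\begin{align*}
\sum_{F\cap\bar\Gamma=F_0}W_F=\sum_{E\subseteq\bar\Gamma\setminus F_0}(-1)^{|E|}\sum_{F\supseteq F_0\cup E}W_F .
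\end{align*}
By condition (ii) and $|\bar\Gamma|\le D|\Gamma|$, this operator has norm at most $\theta^{|F_0|}(1+\theta)^{D|\Gamma|}$ for every $g$.
The same bound holds for the sum of the $V_F(\omega)$ and hence, by Parseval's identity, for the vector~\eqref{eq:block}.

We claim that this vector vanishes unless $|F_0|\ge|M_0|$.
Suppose that one of its terms $\Pi_M\Psi_F$ is nonzero.
Then some $y\in\ms H_F$ has $M(y)=M$.
Split $y=y'+y''$, where $y'$ is the restriction of $y$ to the footprints of $\Gamma$.
Those footprints are disjoint from the footprints of $F\setminus\Gamma$ and of $M\setminus\Gamma$.
Hence $y\in\ms H_F$ implies $y'\in\ms H_{F_0}$, and $y\in\ms H_M$ implies $y''\in\ms H_{M\setminus\Gamma}$.
It follows that $y\in\ms H_{F_0\cup(M\setminus\Gamma)}$, and the minimality of $M$ proves the claim.

Every nonzero contribution therefore has $|F_0|\ge j_\Gamma:=\max\{|S|,|\Gamma|/2\}$.
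For each $\Gamma$ there are at most $3^{|\Gamma|}$ choices of $(M_0,F_0)$.
Let $\alpha=3e(1+\theta)^D$, so that $\alpha^2\le9e^{2+2/70}<70$.
Using $|\Gamma|\le2j_\Gamma$ and $70D^2\theta\le1$,
\begin{align*}
3^{|\Gamma|}(1+\theta)^{D|\Gamma|}\theta^{j_\Gamma}
=\frac{(\alpha D)^{|\Gamma|}\theta^{j_\Gamma}}{(eD)^{|\Gamma|}}
\le\frac{(70D^2\theta)^{j_\Gamma}}{(eD)^{|\Gamma|}}
\le\frac{(70D^2\theta)^{|S|}}{(eD)^{|\Gamma|}} .
\end{align*}
Summing over $\Gamma$ with Lemma~\ref{lem:count} bounds Eq.~\eqref{eq:pairs} by $(70D\theta)^{|S|}$.
\end{proof}

A single gate-independent rotation $e^{i\theta Z}$ forces $p\ge\sin^2\theta$, so the power of $\theta$ cannot be improved.
The Clifford restriction is also essential.
Randomizing the frame around $e^{i\pi Z/8}$ requires the hardware to apply a Pauli times $e^{\pm i\pi Z/8}$, and the sign reveals one bit of the frame.
If both rotations are too long by the same fraction, the error after undoing the frame is the same unitary in every run.

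\subsection{Consequence for fault tolerance}

The theorem can be applied to protocols that make logical decisions as they run.
Suppose that a protocol computes a classical record $\nu$ from its frame-corrected outcomes, and uses the part computed so far to choose later Clifford layers.
Pauli corrections need not appear in $\nu$, because they can be deferred to the end.
Freezing the choices at a value $\nu$ gives a stabilizer circuit, with faulty versions $\mc K^\nu_x$ and noisy channel $\tilde{\mc C}_\nu$.
Let $\mc D_\nu$ be the completely positive map that keeps the runs with record $\nu$ and decodes them.
Noise cannot depend on choices not yet made, so branch $\nu$ of the noisy protocol is $\mc D_\nu\tilde{\mc C}_\nu$.

Restrict all maps to valid encoded inputs.
Let $\mc J_\nu$ be the intended branch, so that $\bigoplus_\nu\mc J_\nu$ is a channel.
We say that the protocol \emph{has failure probability at most $\epsilon$ at rate $p$} if, for every $\nu$ and every local stochastic Pauli noise of rate $p$ on the frozen circuit, $\mc D_\nu\mc K^\nu_x=\mc J_\nu$ with probability at least $1-\epsilon$.
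For a memory or a fixed logical Clifford circuit, $\nu$ is trivial.
In general it should consist of decoded logical outcomes.

\begin{corollary}\label{cor:ft}
Let $\theta\le1/(70D^2)$, and suppose that a protocol has failure probability at most $\epsilon$ at rate $(70D\theta)^2$.
If it is run in a random frame and each frozen circuit has $(\theta,D)$-local noise on the same locations, then
$\bigl\|\bigoplus_\nu\mc D_\nu\tilde{\mc C}_\nu-\bigoplus_\nu\mc J_\nu\bigr\|_\diamond\le2\epsilon$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, each map $\mc D_\nu\tilde{\mc C}_\nu-(1-\epsilon)\mc J_\nu$ is completely positive.
Their direct sum multiplies traces by $\epsilon$, so it is $\epsilon$ times a channel.
\end{proof}

\section{Benchmarking decays at constant local noise}

To measure the noise by repetition, we now assume that it is the same in every cycle and has no memory.

\begin{definition}[Admissible cycle]\label{def:cycle}
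An \emph{admissible cycle} consists of $\kappa$ layers without ancillas whose product is the identity up to a phase, subject to the following conditions.
\begin{enumerate}
\item The qubits form a graph of degree at most $k$, and two-qubit gates act on its edges. Each location acts on a connected set of at most $k$ qubits. Each qubit is in at most $k$ locations per step.
\item Location $\ell$ applies a channel $\Lambda_\ell(g)$ of infidelity at most $r$, which depends only on the Pauli gates applied to its own qubits in its own step. The channels of a step act in a fixed order, and the noise model is the same in every cycle.
\item SPAM errors form steps $0$ and $T+1$, with locations of the same geometry and $\|\Lambda_\ell-\mc I\|_\diamond\le\eta$. They may depend on the preparation and measurement basis, but not on $g$ or on the sequence length.
\end{enumerate}
\end{definition}

The experiment of Ref.~\cite{FW} has $\kappa=1$ and $U_1=I$.
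Two successive copies of a layer of CZ gates give a cycle with $\kappa=2$.
From now on, $C$ denotes a constant that depends only on $k$ and $\kappa$ and may change from line to line.

\medskip
\noindent\textbf{RunCycle}$(\beta,m)$, for a basis $\beta\in\{X,Y,Z\}^n$
\begin{enumerate}
\item Prepare the product $\rho_\beta$ of the $+1$ eigenstates of the $\beta_i$.
\item For $t=1,\ldots,T=\kappa m$, apply a uniformly random Pauli layer $g_t$ and then $U_t$.
\item Measure in the basis $\beta$. Undo the accumulated Pauli in software and return the bits $z$.
\end{enumerate}

Call $b\in\ms P^n$ \emph{compatible} with $\beta$ if $b_i\in\{I,\beta_i\}$ for all $i$.
Its signal $\mu_m(b,\beta)$ is the mean of $(-1)^{\sum_{i\in\supp b}z_i}$.
Put $b_t=U_{t-1}\cdots U_1b$, and let $\mc N_t$ be the noise in step $t$.
The accumulated Pauli contributes the sign $(-1)^{\sum_t\langle b_t,g_t\rangle}$, so
\begin{align}\label{eq:signal}
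\mu_m(b,\beta)=\Tr\Bigl[P_b\;\mc N_{T+1}\Bigl(\prod_{t=1}^T\mc U_t\mc M_t\Bigr)\mc N_0(\rho_\beta)\Bigr],
\qquad
\mc M_t=\E_{g_t}(-1)^{\langle b_t,g_t\rangle}\mc N_t(g_t)\mc P_{g_t}.
\end{align}
By Proposition~\ref{prop:exact}, $m$ cycles executed by \textbf{RunFrame} implement a Pauli channel $\mc E_m$.
The input and output frames together contribute the same sign as above.
Hence the eigenvalue $(b|\mc E_m|b)$ is given by Eq.~\eqref{eq:signal} with the SPAM errors removed and $\rho_\beta$ replaced by $P_b/2^n$.

For a set $F$ of locations, let $w_b(F)$ be Eq.~\eqref{eq:signal} with $\Lambda_\ell$ replaced by $\Lambda_\ell-\mc I$ for $\ell\in F$ and by $\mc I$ otherwise.
Define $w_b^\circ(F)$ in the same way from the eigenvalue.
Then $\mu_m(b,\beta)=\sum_Fw_b(F)$ and $(b|\mc E_m|b)=\sum_Fw_b^\circ(F)$.

For the rest of the paper, two locations are adjacent if their steps differ by at most one and their sets of qubits are at graph distance at most one.
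This graph has degree at most $C$.
Let $B(F)$ be the set of qubits within distance $\kappa$ of those of $F$.

\begin{lemma}\label{lem:weights}
The weights $w=w_b$ and $w=w_b^\circ$ have these properties.
\begin{enumerate}
\item[(a)] $w(\emptyset)=1$, and $w(F)$ is the product of the weights of the components of $F$.
\item[(b)] $|w(F)|\le\prod_{\ell\in F}\eta_\ell$, where $\eta_\ell=\eta$ for SPAM locations and $\eta_\ell=C\sqrt r$ otherwise. Also $|w_b^\circ(\{\ell\})|\le2r$.
\item[(c)] For $F\ne\emptyset$, $w(F)$ depends on $b$ only through its restriction to $B(F)$, and vanishes if that restriction is the identity.
\item[(d)] $w_b^\circ(F)$ is unchanged when cycles are added before or after $F$. The weight $w_b(F)$ is unchanged by adding cycles before $F$ if $F$ avoids steps $0$ and $1$, and by adding cycles after $F$ if $F$ avoids step $T+1$. If $F$ avoids all three steps, then $w_b(F)=w_b^\circ(F)$.
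\end{enumerate}
\end{lemma}

\begin{proof}
Without noise, orthogonality of characters gives $\mc M_t=|b_t)(b_t|$.
A noiseless cycle is therefore $|b)(b|$, which fixes $P_b$ and maps $\rho_\beta$ to $P_b/2^n$.
This proves (d) and $w(\emptyset)=1$.

View $w(F)$ as a tensor network.
The gates $g_{t,i}$ are independent, so $\mc M_t$ splits into one tensor for each component of $F$ present in step $t$, and a rank-one map $|b_{t,i})(b_{t,i}|$ on each remaining qubit.
These rank-one maps cut their wires, and the input and $P_b$ are products.
No gate or wire joins two components, since the locations it joined would be adjacent.
The network thus falls into one piece for each component, containing the gates and boundary tensors that touch it, together with elementary pieces that also occur for $F=\emptyset$.
The elementary pieces are nonzero and multiply to $w(\emptyset)=1$.
So each component contributes the value of its piece divided by the elementary pieces that it replaces.
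This proves (a).

That quotient involves $b_{t,i}$ only for qubits $i$ within distance one of the component.
Each $b_{t,i}$ is determined by $b$ within distance $\kappa-1$ of $i$, which proves the first part of (c).
For the second part we may then take $b=0$.
In that case every map either preserves or annihilates the trace, and at least one annihilates it.

Finally, $w(F)$ is an average of signed expectations of $P_b$ after a composition of channels and the maps $\Lambda_\ell-\mc I$, applied to an operator of trace norm one.
The first bound in (b) follows from Lemma~\ref{lem:models}(c).
For a single location in step $t$, we have $w_b^\circ(\{\ell\})=\E_g(b_t|\Lambda_\ell(g)-\mc I|b_t)\in[-2r,0]$.
\end{proof}

The next lemma is a version of the polymer expansion~\cite{KoteckyPreiss,Dobrushin}.
We include a proof of the form that we need.

\begin{lemma}\label{lem:polymer}
On a finite graph of degree at most $D-1$, let $c=1/(3eD2^D)$.
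Let $w$ be a real weight that is multiplicative over components and satisfies $|w(F)|\le\prod_{\ell\in F}\eta_\ell$, with $0<\eta_\ell\le c$.
Then $\Xi_X=\sum_{F\subseteq X}w(F)$ is positive and $\log\Xi_X=\sum_{Y\subseteq X}\phi(Y)$.
Here $\phi(Y)$ is determined by the weights of the subsets of $Y$, vanishes unless $Y$ is nonempty and connected, and satisfies $|\phi(Y)|\le\prod_{\ell\in Y}(4\eta_\ell/c)$.
\end{lemma}

\begin{proof}
Multiply $w(F)$ by $\prod_{\ell\in F}\zeta_\ell$ for complex $|\zeta_\ell|\le c/\eta_\ell$.
We show by induction on $|X|$ that $|\Xi_X/\Xi_{X\setminus\ell}-1|\le1/2$ for $\ell\in X$.
Separating the component $\gamma$ that contains $\ell$ gives
\begin{align*}
\Xi_X=\Xi_{X\setminus\ell}+\sum_{\gamma\ni\ell}w(\gamma)\,\Xi_{X\setminus\bar\gamma}.
\end{align*}
By induction, $|\Xi_{X\setminus\bar\gamma}/\Xi_{X\setminus\ell}|\le2^{D|\gamma|}$.
By Lemma~\ref{lem:count}, the relative size of the sum is at most $\sum_{j\ge1}(eD2^Dc)^j=1/2$.

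Thus $\log\Xi_X$ is analytic on the polydisc, vanishes at $\zeta=0$, is real for real $\zeta$, and has modulus at most $|X|$.
Set $\phi(Y)=\sum_{X\subseteq Y}(-1)^{|Y\setminus X|}\log\Xi_X$.
M\"obius inversion gives the stated expansion.
If $Y$ has two nonadjacent nonempty parts, then $\log\Xi_X$ is additive over them and $\phi(Y)=0$.
In general $|\phi(Y)|\le4^{|Y|}$, and $\phi(Y)=0$ whenever $\zeta_\ell=0$ for some $\ell\in Y$.
The Schwarz lemma in each variable gives the bound at $\zeta=1$.
\end{proof}

We also need a norm that measures error per qubit.
Any real function $\xi$ on $\ms P^n$ with $\xi(0)=0$ lists the eigenvalues of a unique generator $\sum_{a\ne0}\lambda_a(\mc P_a-\mc I)$.
This is a Pauli--Lindblad generator~\cite{Berg}, except that its rates may be negative.
For the function or its generator, put
\begin{align}
\|\xi\|_\loc=\max_i\sum_{a:\,a_i\ne I}|\lambda_a| .
\end{align}
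The $\lambda_a$ are Walsh--Hadamard coefficients of $\xi$.
If $\xi$ depends only on the qubits in a set $B$, they are supported in $B$, and Parseval's identity with the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:walsh}
\sum_a|\lambda_a|\le2^{|B|}\max_b|\xi(b)| .
\end{align}

\begin{theorem}\label{thm:decay}
There are $r_*,\eta_*>0$, depending only on $k$ and $\kappa$, such that the following holds for every admissible cycle with $r\le r_*$ and $\eta\le\eta_*$.
There are positive numbers $f_b$, independent of the SPAM errors, and $A_{b,\beta}$, with $|\log f_b|\le Cr|b|$ and $|\log A_{b,\beta}|\le C|b|$, such that
\begin{align}\label{eq:decay}
\bigl|\log\mu_m(b,\beta)-\log(A_{b,\beta}f_b^m)\bigr|\le C|b|\,r^{m/4}
\end{align}
for all $m\ge1$ and all compatible $b$ and $\beta$.
Moreover, let $\mc L$ be the generator with eigenvalues $\log f_b$.
Then $\|\mc L\|_\loc\le Cr$, and $\mc E_m=\exp(\mc L_m)$ for a generator with $\|\mc L_m-m\mc L\|_\loc\le Cr$.
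\end{theorem}

\begin{proof}
We choose $\eta_*$ small and then $r_*$ small, so that all $\eta_\ell\le\eta_*$, Lemma~\ref{lem:polymer} applies, and the geometric series below converge.
Let $\phi_b$ and $\phi_b^\circ$ be the expansions obtained from $w_b$ and $w_b^\circ$.
They inherit properties (c) and (d) of Lemma~\ref{lem:weights}.
In particular, $\phi_b^\circ$ is defined on the doubly infinite periodic circuit and is invariant under shifts by whole cycles.
Treating singletons separately with Lemma~\ref{lem:weights}(b), we have
\begin{align}\label{eq:phi}
|\phi_b^\circ(Y)|\le(C\sqrt r)^{\max\{2,|Y|\}} .
\end{align}

A connected set $Y$ occupies an interval of steps, and $|B(Y)|\le C|Y|$.
Given a qubit $i$ and a step $t$, at most $C^j$ connected sets of size $j$ meet step $t$ and have $i\in B(Y)$.
Indeed, such a set contains one of at most $Cj$ locations near $i$, and Lemma~\ref{lem:count} applies.

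Define
\begin{align}\label{eq:f}
\log f_b=\sum_{Y\text{ starting in steps }1,\ldots,\kappa}\phi_b^\circ(Y).
\end{align}
Only sets with $B(Y)\cap\supp b\ne\emptyset$ contribute, so Eq.~\eqref{eq:phi} gives $|\log f_b|\le Cr|b|$.
Applying Eq.~\eqref{eq:walsh} term by term gives $\|\mc L\|_\loc\le Cr$.
By periodicity, $m\log f_b$ is the sum over sets starting in $[1,T]$, whereas $\log(b|\mc E_m|b)$ is the sum over sets contained in $[1,T]$.
Every set in the difference meets step $T+1$.
The same estimate therefore gives $\|\mc L_m-m\mc L\|_\loc\le Cr$.

In $\log\mu_m(b,\beta)-m\log f_b$, the sets contained in $[2,T]$ cancel.
What remains is
\begin{align*}
\Bigl[\sum_{Y\text{ starts at }0\text{ or }1}\phi_b(Y)-\sum_{Y\text{ starts at }1}\phi_b^\circ(Y)\Bigr]
+\Bigl[\sum_{\substack{Y\text{ starts after }1\\ \text{and meets }T+1}}\phi_b(Y)-\sum_{\substack{Y\text{ starts in }[2,T]\\ \text{and meets }T+1}}\phi_b^\circ(Y)\Bigr].
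\end{align*}
Define $\log A_{b,\beta}$ by the same expression, with the measurement moved infinitely far into the future in the first bracket and the preparation moved infinitely far into the past in the second.
This is independent of $m$.
Each of its terms meets one of three fixed steps, so $|\log A_{b,\beta}|\le C|b|$.

By Lemma~\ref{lem:weights}(d), these changes affect only sets that meet all the steps $1,\ldots,T$.
Such a set of size $j$ has at least $T$ locations that are not SPAM locations, so its term is at most $(C\sqrt r)^T(C\eta_*)^{j-T}$ in modulus.
At most $|b|C^j$ of these terms are nonzero.
Their total is at most $C|b|(Cr)^{T/2}\le C|b|r^{m/4}$.
\end{proof}

\section{Estimating the generator}

Equation~\eqref{eq:decay} controls the relative error of the signal, so ratios of signals remove the SPAM coefficients as in Ref.~\cite{FW}.
To pass from eigenvalues of low weight to the whole generator, we use M\"obius inversion over supports, which also underlies the quasi-local models of Ref.~\cite{Chen}.

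For a connected set $Y$ of locations, $B(Y)$ is a connected set of at most $C_0|Y|$ qubits, where $C_0$ depends only on $k$ and $\kappa$.
Given $0<\epsilon<1$, put
\begin{align}
J=4+\Bigl\lceil\frac{4\log(1/\epsilon)}{\log(1/r)}\Bigr\rceil,\qquad m_0=\lceil1/r\rceil+2J,
\end{align}
so that $r^{J/4}\le\epsilon r$.
Let $\ms X$ be the family of all subsets of connected sets of at most $C_0J$ qubits.
By Lemma~\ref{lem:count}, each qubit lies in at most $C^J$ members of $\ms X$.
Write $b_X$ for the Pauli that equals $b$ on $X$ and is the identity elsewhere, and define the linear map
\begin{align}\label{eq:T}
(\mc T\xi)(b)=\sum_{X\in\ms X}\ \sum_{X'\subseteq X}(-1)^{|X\setminus X'|}\,\xi(b_{X'}).
\end{align}
It uses the values of $\xi$ only on Paulis whose support is in $\ms X$.

\medskip
\noindent\textbf{Generator}$(\epsilon,n_{\rm s})$
\begin{enumerate}
\item For $m=m_0$ and $m=2m_0$, call \textbf{RunCycle}$(\beta,m)$ $n_{\rm s}$ times with independent uniform bases $\beta$.
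\item For each $b$ with support in $\ms X$, let $\hat\mu_m(b)$ be the sample mean of $3^{|b|}(-1)^{\sum_{i\in\supp b}z_i}$, counting runs with incompatible $\beta$ as zero.
\item Set $\hat\xi(b)=m_0^{-1}\log[\hat\mu_{2m_0}(b)/\hat\mu_{m_0}(b)]$. Abort if either mean is not positive.
\item Return the generator $\hat{\mc L}$ with eigenvalues $\mc T\hat\xi$.
\end{enumerate}

The rates in step 4 are found by one small Walsh--Hadamard transform for each $X\in\ms X$.
Steps 2 to 4 take at most $nC^Jn_{\rm s}$ arithmetic operations.

\begin{theorem}\label{thm:learn}
Consider an admissible cycle with known graph and known bound $r>0$, where $r$ and $\eta$ are below constants depending only on $k$ and $\kappa$.
For $0<\epsilon,\delta<1$ and
\begin{align*}
n_{\rm s}\ge\epsilon^{-2}e^{C(J+rJ^2)}\log(2n/\delta),
\end{align*}
the output of \textbf{Generator} satisfies $\|\hat{\mc L}-\mc L\|_\loc\le\epsilon r$ with probability at least $1-\delta$.
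On this event, for every $m\ge1$ and every set $S$ of qubits,
\begin{align}\label{eq:predict}
\bigl\|\mc E_m^S-\exp(m\hat{\mc L}^S)\bigr\|_\diamond\le\exp\bigl[2|S|r(\epsilon m+C)\bigr]-1,
\end{align}
where the superscript restricts the eigenvalues to Paulis supported in $S$.
\end{theorem}

\begin{proof}
We first bound the truncation error.
If $\xi$ depends only on the qubits in $B$, the inner sum in Eq.~\eqref{eq:T} vanishes unless $X\subseteq B$.
Hence $\mc T\xi$ depends only on $B$ and is bounded by $3^{|B|}\max|\xi|$.
If also $B\in\ms X$, M\"obius inversion gives $\mc T\xi=\xi$.
Thus $\mc T$ fixes every term of Eq.~\eqref{eq:f} with $|Y|\le J$.
By Eqs.~\eqref{eq:walsh} and~\eqref{eq:phi}, for small $r$,
\begin{align*}
\|\log f-\mc T\log f\|_\loc\le\sum_{j>J}(C\sqrt r)^j\le r^{(J+1)/4}\le\epsilon r/2 .
\end{align*}

Applying Eq.~\eqref{eq:walsh} to each $X$ in Eq.~\eqref{eq:T} gives a constant $C_1\ge1$ with
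\begin{align*}
\|\mc T(\hat\xi-\log f)\|_\loc\le C_1^J\max_{\supp b\in\ms X}|\hat\xi(b)-\log f_b| .
\end{align*}
It suffices to make the bias and the statistical error of each $\hat\xi(b)$ at most $\epsilon r/(4C_1^J)$.

The expectation of $\hat\mu_m(b)$ is the average of $\mu_m(b,\beta)$ over compatible bases.
Since the $A_{b,\beta}$ are positive, this average also obeys Eq.~\eqref{eq:decay}, with an averaged coefficient that cancels in the ratio.
As $m_0\ge2J$, the bias is at most
$CJr^{J/2}\le\epsilon r\cdot CJr^{J/4}\le\epsilon r/(4C_1^J)$
for small $r$.

By Theorem~\ref{thm:decay}, both expectations are at least $v=e^{-C(J+rJ^2)}$.
If each sample mean is within $v\epsilon/(16C_1^J)$ of its expectation, each logarithm is within $\epsilon/(8C_1^J)$.
Since $m_0\ge1/r$, the statistical error is then as required.
The samples are bounded by $3^{C_0J}$, and there are at most $nC^J$ relevant Paulis.
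Hoeffding's inequality and a union bound give the stated $n_{\rm s}$.

Finally, let $\Delta=m\hat{\mc L}^S-\mc L_m^S$.
Only rates that touch $S$ contribute to it, so $\|\Delta\|_\diamond\le2|S|r(\epsilon m+C)$.
All these maps commute, so $\exp(m\hat{\mc L}^S)-\mc E_m^S=\mc E_m^S(e^\Delta-\mc I)$.
Equation~\eqref{eq:predict} follows because $\mc E_m^S$ is a channel.
\end{proof}

If $\epsilon\ge r^{O(1)}$, then $J=O(1)$, and the procedure uses $O(\epsilon^{-2}\log(n/\delta))$ measurements on sequences of length $O(1/r)$.
Throughout the range $\epsilon\ge e^{-1/r}$ we have $rJ=O(1)$, and the dependence on precision is $\epsilon^{-2-O(1/\log(1/r))}$.
For still smaller $\epsilon$, our bound is only quasi-polynomial in $1/\epsilon$.

\section{Conclusion}

For stabilizer circuits with weak local noise, twirling does not require gate independence.
A device sees only differences of Pauli frames, and its response to those differences shifts the Fourier labels only by faults that cancel.
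The averaged circuit is then exactly a circuit with local stochastic Pauli faults, at a rate quadratic in the noise amplitude.
When the noise is also Markovian and time-stationary, benchmarking measures the generator of the resulting channel at a constant error rate per qubit.

Several questions remain.
Our constants are far too large for numerical threshold estimates, and sharper counts for specific architectures would be useful.
Theorem~\ref{thm:main} defines the fault distribution but gives no efficient way to sample it.
Leakage and couplings of unbounded degree lie outside our model.
We do not know whether the quasi-polynomial cost at very high precision is necessary.
Finally, non-Clifford gates can retain coherent errors, and it would be valuable to have an equally exact theory in which those gates are the only place where coherent errors survive.

\end{document}
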